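# Splitting the Chebyshev–Markov atom: sharp bounds for conditional means with side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound $\mathbb E[Y\mid Z\ge t]$ when the available information consists of $2n$ moments of a covariate $Z$, the degree-$n$ least-squares regression of an outcome $Y$ on $Z$, and the residual variance. For $Y=Z$ and two moments, it is known that the law that minimizes $\mathbb P(Z\ge t)$ also maximizes the conditional mean. We determine how far this coincidence extends. Splitting the atom at $t$ of the Chebyshev–Markov law gives a closed-form value, and we prove a necessary and sufficient condition for this value to be the sharp bound. For linear regression the condition is an explicit threshold on the correlation. For a fixed polynomial regression with noise it holds, under mild assumptions, once enough moments are known. The attainable conditional means of a vector outcome then fill an explicit ellipsoid. The proofs rest on a sharp quadratic strengthening of the Chebyshev–Markov–Stieltjes inequalities.

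**Keywords:** conditional expectations, moment problems, Christoffel function, distributionally robust optimization with side information

## 1 Introduction

A decision maker often knows a few moments of an outcome $Y$ and a covariate $Z$, and then learns that $Z\ge t$. To use this side information without assuming a parametric model, one needs the range of $\mathbb E[Y\mid Z\ge t]$ over all laws with the given moments. The objective is a ratio of expectations. Moreover, the regression residual of $Y$ may depend on the event even though it is uncorrelated with $Z$.

The denominator of the ratio has been understood since Chebyshev, Markov and Stieltjes [1, 5, 9]. Given $2n$ moments and a generic $t$, there is a *canonical law* $\nu$ with these moments and $n+1$ atoms, one of them at $t$. The sharp bounds on the tail probability are

$$p_>:=\nu(Z>t)\ \le\ \mathbb P(Z\ge t)\ \le\ \nu(Z\ge t)=:p_\ge. \tag{1}$$

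Much less is known about the ratio. Mallows and Richter [12] obtained the mean–variance bound for $\mathbb E[Z\mid Z\ge t]$; see also [6]. Van Eekelen [16] developed a general duality theory for conditional expectations. He computes bounds with higher moments, or with a covariate, by semidefinite programs of the kind used in [2]. He also observes, for both the variance and the mean absolute deviation, that the law maximizing $\mathbb E[Z\mid Z\ge t]$ is the one minimizing $\mathbb P(Z\ge t)$. Kleer, van Leeuwaarden and Verseveldt [10] find the same for general convex dispersion measures and concave increasing objectives, and leave more than two moment constraints for future work. Other approaches to distributionally robust optimization (DRO) with side information use optimal transport rather than moments [4, 13].

We ask whether the coincidence survives when there are more moments and the outcome differs from the covariate. There is a natural candidate for the worst case. Give $Z$ the canonical law, move part of its atom at $t$ just outside the event, and concentrate the residual on the two parts, with opposite signs. The best such split yields

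$$\tau=\frac{m_>+m_\ge}{2}+\frac12\sqrt{(m_>-m_\ge)^2+\sigma^2\Big(\frac1{p_>}-\frac1{p_\ge}\Big)}. \tag{2}$$

Here $\sigma^2$ is the residual variance, and $m_>,m_\ge$ are the means of the regression polynomial under $\nu(\cdot\mid Z>t)$ and $\nu(\cdot\mid Z\ge t)$. We obtain three main results.

1. We strengthen (1) to a sharp inequality for the $L^2$ distance between the indicator of $\{Z\ge t\}$ and the polynomials of degree at most $n$ (Theorem 1).
2. We characterize when (2) is the sharp bound (Theorem 2), and make the condition explicit for linear regression (Theorem 3). For example, take the standard bivariate normal values with $n=2$, $t=0$ and correlation $\varrho$. Then (2) is the supremum exactly when $\varrho\le\sqrt{8/21}$ or $\varrho=1$.
3. For vector outcomes, the corresponding set of conditional means is an ellipsoid. For linear regression it is always correct up to a dilation by $\sqrt2$ (Corollary 1). For polynomial regression with nondegenerate noise it is exact for all large $n$, under mild assumptions on the covariate (Theorem 4).

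We express interpolation errors through the inverse Laplace transform of the reciprocal of a real-rooted function. This device comes from the theory of Beurling–Selberg majorants [7, 8]. The additional step here is a comparison of the errors for simple and for double nodes. The paper [12] also contains higher-moment inequalities, which according to [16] concern a single variable and need not be tight. We have not been able to check them against Proposition 1, and claim no priority for its case $g(z)=z$.

Section 2 sets up the problem and proves the quadratic inequality. Section 3 treats scalar outcomes, Section 4 treats vector outcomes and examples, and Section 5 lists what remains open. Three short proofs are in the Appendix.

## 2 A quadratic Chebyshev–Markov–Stieltjes inequality

Sections 2.1 and 2.2 reduce the problem to one about the law of $Z$ alone. Section 2.3 provides the interpolation identities, which Section 2.4 turns into the inequality.

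### 2.1 Problem statement

Let $Z$ be real, $Y\in\mathbb R^d$ and $n\ge1$. The ambiguity set $\mathcal P$ fixes $q_j=\mathbb E Z^j$ for $0\le j\le 2n$, $\mathbb E[YZ^j]$ for $0\le j\le n$, and $\mathbb E[YY^\top]$. Equivalently, it fixes the $q_j$, a polynomial $r$ of degree at most $n$, and a matrix $\Gamma\succeq0$, and requires

$$Y=r(Z)+\varepsilon,\qquad \mathbb E[\varepsilon Z^j]=0\quad(0\le j\le n),\qquad \mathbb E[\varepsilon\varepsilon^\top]=\Gamma .$$

For $n=1$ this is mean–covariance information. For $d=1$ we write $\Gamma=\sigma^2$. Conditional means are taken only over laws with $\mathbb P(Z\ge t)>0$. Let $\mathcal Q$ be the set of laws on $\mathbb R$ with moments $q_0,\dots,q_{2n}$. We make two standing assumptions.

**(A1)** The matrix $(q_{i+j})_{i,j=0}^n$ is positive definite, so that orthonormal polynomials $\varphi_0,\dots,\varphi_n$ exist.

**(A2)** $\varphi_n(t)\neq0$. This excludes $n$ values of $t$.

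Put $K(x,y)=\sum_{j=0}^n\varphi_j(x)\varphi_j(y)$ and $\ell(x)=K(x,t)/K(t,t)$. We use the classical quadrature theorem [1, Ch. 1; 5, Ch. I] in the following form. The polynomial $\ell$ has $n$ distinct real zeros $x_1,\dots,x_n$. Together with $x_0=t$ they form the *nodes*, which strictly interlace the zeros of $\varphi_n$, and

$$\nu=\sum_{i=0}^nK(x_i,x_i)^{-1}\delta_{x_i}\in\mathcal Q .$$

The mass at $t$ is the Christoffel function $\lambda=1/K(t,t)=p_\ge-p_>$. It equals $\mathbb E\,\ell(Z)^2$ for every law in $\mathcal Q$.

**In all constructions and proofs we translate $Z$ so that $t=0$.** Then $\ell(x)=\prod_{i=1}^n(1-x/x_i)$. We write $H(x)=\mathbf 1\{x\ge0\}$.

### 2.2 An equivalent problem and the split laws

For $\mathbb Q\in\mathcal Q$, let $D=D(\mathbb Q)$ be the distance in $L^2(\mathbb Q)$ from $H$ to the polynomials of degree at most $n$. Thus

$$D^2=\mathbb EH-\sum_{j=0}^n(\mathbb E[\varphi_jH])^2, \tag{3}$$

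where we suppress the argument $Z$ inside expectations.

**Lemma 1.** *Over the laws in $\mathcal P$ with $Z$-marginal $\mathbb Q$, the vector $\mathbb E[\varepsilon H]$ ranges over $\{D\,\Gamma^{1/2}v:\|v\|\le1\}$. In particular, for $d=1$,*

$$\sup_{\mathcal P}\mathbb E[Y\mid Z\ge t]=\sup_{\mathcal Q}\frac{\mathbb E[rH]+\sigma D}{\mathbb EH}. \tag{4}$$

To describe limiting laws, adjoin to $\mathbb R$ a point $0^-$. Every polynomial takes the same value there as at $0$, but $H(0^-)=0$. A *generalized law* is a finitely supported law on $\mathbb R\cup\{0^-\}$ with moments $q_0,\dots,q_{2n}$.

**Lemma 2.** *For every generalized law there is a sequence in $\mathcal Q$ along which $D$, and $\mathbb E[gH]$ for every function $g$, converge to their values under that law.*

Generalized laws may therefore be admitted in (4). For $\theta\in[0,1]$, the *split law* $\nu_\theta$ is obtained from $\nu$ by leaving mass $\theta\lambda$ at $0$ and moving mass $(1-\theta)\lambda$ to $0^-$. A polynomial of degree at most $n$ can take arbitrary values at the nodes. Hence, under $\nu_\theta$,

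$$\mathbb EH=p_>+\theta\lambda,\qquad D^2=\lambda\theta(1-\theta). \tag{5}$$

### 2.3 Interpolation errors as probabilities

Let $\eta,\eta_1,\eta_2,\dots$ be independent standard exponential variables. We write $\Pr$ for probabilities involving these auxiliary variables. If $R$ is independent of $\eta$ and $y\ne0$, conditioning on $R$ shows that $R+\eta/y$ has density

$$a\mapsto y\,[\Pr(R+\eta/y>a)-\Pr(R>a)]. \tag{6}$$

**Lemma 3.** *Let $y_1,\dots,y_N$ be nonzero reals, not necessarily distinct. Put $L_j(x)=\prod_{i\le j}(1-x/y_i)$ and $R_j=\sum_{i\le j}\eta_i/y_i$. For $a\ge0$ and $x\ne0$,*

$$e^{-ax}H(x)=\sum_{j=1}^N\frac{x}{y_j}L_{j-1}(x)\Pr(R_j>a)+L_N(x)\Pr(R_N+\eta/x>a). \tag{7}$$

*Proof.* For $N=0$ this reads $e^{-ax}H(x)=\Pr(\eta/x>a)$, which is clear. For imaginary $z$, the identity

$$\frac1{1-z/x}=\frac xy\cdot\frac1{1-z/y}+\Big(1-\frac xy\Big)\frac1{(1-z/x)(1-z/y)}$$

is a linear relation between characteristic functions, and hence between laws. Taking $y=y_j$ and convolving with the law of $R_{j-1}$ gives

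$$\Pr(R_{j-1}+\eta/x>a)=\frac x{y_j}\Pr(R_j>a)+\Big(1-\frac x{y_j}\Big)\Pr(R_j+\eta/x>a).$$

Induction on $N$ finishes the proof. ∎

Identity (7) also holds at $x=0$ and $x=0^-$ if we read $\eta/x$ as $+\infty$ and $-\infty$, respectively. Define

$$S=\sum_{i=1}^n\frac{\eta_i}{x_i},\qquad S'=\sum_{i=1}^n\frac{\eta_{n+i}}{x_i},\qquad T_x=S+\frac\eta x,$$

and, for $1\le j\le n$,

$$\psi(x)=\Pr(T_x>0),\quad \chi(x)=\Pr(T_x+S'>0),\quad \xi_j(x)=(-\partial_a)^j\Pr(T_x+S'>a)\Big|_{a=0+}.$$

By partial fractions, every probability in (7) is an exponential polynomial in $a\ge0$, so right derivatives of all orders exist. Applying (6) $j$ times gives

$$\xi_j(x)=x_1\cdots x_j\sum_{I\subseteq\{1,\dots,j\}}(-1)^{|I|}\Pr\Big(T_x+S'-\sum_{i\in I}\frac{\eta_i}{x_i}>0\Big), \tag{8}$$

whatever the numbering of the nonzero nodes. In particular, $\xi_j$ is bounded and vanishes at $0$ and $0^-$.

Now apply (7) with each nonzero node used once, and with $a=0$. We get

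$$H-\ell\psi\ \text{ is a polynomial of degree at most } n. \tag{9}$$

Next use each nonzero node twice, so that $L_N=\ell^2$. The sum in (7) is then a polynomial of degree at most $2n$. It vanishes at $0$ and agrees with $e^{-ax}H(x)$ at the other nodes, and its expectation may be computed under $\nu$. Write $\mathbb E^*g=\mathbb E[\ell^2g]/\lambda$, which is an expectation under a probability measure. For every law in $\mathcal Q$ and every generalized law,

$$\mathbb E[e^{-aZ}H]=\mathbb E_\nu[e^{-aZ};Z>0]+\lambda\,\mathbb E^*\chi_a,\qquad \chi_a(x):=\Pr(T_x+S'>a). \tag{10}$$

The same argument applies to the derivatives of (7) at $a=0$. For a scalar polynomial $r(x)=\sum_{j\le n}r_jx^j$, put $\xi_r=\sum_{j\ge1}r_j\xi_j$. Then

$$\mathbb EH=p_>+\lambda\,\mathbb E^*\chi,\qquad \mathbb E[rH]=\mathbb E_\nu[r;Z>0]+\lambda\,\mathbb E^*[r(0)\chi+\xi_r]. \tag{11}$$

Thus $\psi$ governs $D$, while $\chi$ governs the probability of the event. The next lemma connects the two. It is a two-step random walk identity in the spirit of Spitzer [15].

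**Lemma 4.** *For every $x$,*

$$U(x):=\chi-\psi^2=2\Pr(T_x\le0<T_x+S'),$$

$$V(x):=(1-\chi)-(1-\psi)^2=2\Pr(T_x+S'\le0<T_x).$$

*Proof.* All these quantities vanish at $0$ and $0^-$. Let $x>0$, and put $k(s)=\Pr(s+\eta/x>0)=\min(1,e^{xs})$. Checking the four sign patterns of $(s,s')$ gives

$$k(s+s')-k(s)k(s')=[k(s+s')-k(s)]\mathbf 1_{s'>0}+[k(s+s')-k(s')]\mathbf 1_{s>0}.$$

Substitute $(S,S')$ and take expectations. The left side gives $\chi-\psi^2$, and each term on the right gives $\Pr(T_x\le0<T_x+S')$. The formula for $V$ follows from $U-V=2(\chi-\psi)$.

For $x<0$, apply this argument to $(-S,-S',-x)$. That substitution replaces $\psi,\chi$ by $1-\psi,1-\chi$ and interchanges the two claims. ∎

### 2.4 The inequality

Expanding the definitions of $U$ and $V$ gives, for every real $c$,

$$(\psi-c)^2=c^2+(1-2c)\chi-(1-c)U-cV. \tag{12}$$

**Theorem 1 (Quadratic Chebyshev–Markov–Stieltjes inequality).** *For every $\mathbb Q\in\mathcal Q$, with $p=\mathbb Q(Z\ge t)$,*

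$$\min_{\deg u\le n}\mathbb E\big(\mathbf 1\{Z\ge t\}-u(Z)\big)^2\ \le\ \frac{(p-p_>)(p_\ge-p)}{p_\ge-p_>}. \tag{13}$$

*Equality is approached in $\mathcal Q$ at every value $p\in[p_>,p_\ge]$. In particular, $\sup_{\mathcal Q}D^2=\lambda/4$.*

*Proof.* Let $\theta=\mathbb E^*\chi\in[0,1]$, so that $p=p_>+\lambda\theta$ by (11). By (9), the function $\ell(\psi-\theta)$ differs from $H$ by a polynomial of degree at most $n$. Using (12) and $U,V\ge0$,

$$D^2\le\lambda\,\mathbb E^*(\psi-\theta)^2\le\lambda[\theta^2+(1-2\theta)\theta]=\lambda\theta(1-\theta).$$

This is (13). Sharpness follows from (5) and Lemma 2. ∎

The classical inequalities (1) say only that the right side of (13) is nonnegative.

The bound $D^2\le\lambda/4$ does not need (A2). If $\varphi_n(t)=0$, then $\varphi_{n-1}(t)\ne0$, and replacing $n$ by $n-1$ leaves $\lambda$ unchanged; the case $n=0$ is trivial. Minkowski's inequality then gives, for every right-continuous $g$ of bounded variation and every $\mathbb Q\in\mathcal Q$,

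$$\min_{\deg u\le n}\|g-u\|_{L^2(\mathbb Q)}\le\frac12\int K(t,t)^{-1/2}\,|dg(t)|,$$

and the constant $1/2$ is optimal. This is an $L^2$ counterpart of the $L^1$ estimates that Freud derived from (1); see [5, 11].

## 3 Tight bounds for conditional means

In this section $d=1$. Section 3.1 treats outcomes without noise, Section 3.2 gives the general criterion, and Section 3.3 evaluates it for linear regression. From now on we also assume the following.

**(A3)** $t$ is below the largest zero of $\varphi_n$. By interlacing, this is equivalent to $p_>>0$.

If (A3) fails and $\sigma>0$, the supremum is infinite. Indeed, under $\nu_\theta$ the ratio in (4) is then $r(t)+\sigma\sqrt{(1-\theta)/(\lambda\theta)}$, which diverges as $\theta\downarrow0$.

We write $x_+$ for the smallest positive node, and $\Delta=1/p_>-1/p_\ge$.

### 3.1 The covariate conditioned on itself

**Proposition 1.** *Let $g(z)=g_0+g_1(z-t)+\int_0^\infty(1-e^{-a(z-t)})\,\Lambda(da)$ be finite for $z\ge t$, where $g_1\ge0$ and $\Lambda$ is a nonnegative measure. For every $\mathbb Q\in\mathcal Q$,*

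$$\mathbb E_\nu[g(Z)\mid Z\ge t]\le\mathbb E_{\mathbb Q}[g(Z)\mid Z\ge t]\le\mathbb E_\nu[g(Z)\mid Z>t],$$

*and both bounds are sharp.*

The class contains $z$, $\sqrt{z-t}$, $\log(1+z-t)$ and the exponential utilities. In particular, the coincidence observed in [16] holds for every even number of moments.

In contrast to the case $n=1$ in [10], it is not enough for $g$ to be concave and increasing. Take standard normal moments, $n=2$ and $g(z)=\min(z,0)$, and let $t\to-\infty$. Then $\nu$ tends to $(\delta_{-1}+\delta_1)/2$, and the right side tends to $-1/2$. The normal law gives the larger limit $-1/\sqrt{2\pi}$.

### 3.2 A criterion for optimality of the split laws

Let $\sigma>0$, $m_>=\mathbb E_\nu[r\mid Z>t]$ and $m_\ge=\mathbb E_\nu[r\mid Z\ge t]$. The number $\tau$ in (2) is the larger root of $(\tau-m_>)(\tau-m_\ge)=\sigma^2\Delta/4$. Hence

$$A=\frac{p_\ge(\tau-m_\ge)}{\lambda},\qquad B=\frac{p_>(\tau-m_>)}\lambda$$

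are positive. Since $p_\ge m_\ge-p_>m_>=\lambda r(0)$, they satisfy

$$4\lambda AB=\sigma^2,\qquad A-B=\tau-r(0). \tag{14}$$

**Theorem 2 (Optimality criterion).** *For $\sigma>0$ we have $\sup_{\mathcal P}\mathbb E[Y\mid Z\ge t]\ge\tau$. Equality holds if and only if*

$$W(x):=\xi_r(x)-A\,U(x)-B\,V(x)\le0 \tag{15}$$

*at every real $x$ that is not a node.*

*Proof.* Following [3, 16], we linearize the ratio. Put $J=\mathbb E[(r-\tau)H]+\sigma D$. Since $\mathbb EH\ge p_>>0$, the ratio in (4) minus $\tau$ has the sign of $J$.

Let $\gamma=A+B$, $c=B/\gamma$ and $D_0=\sigma/(2\gamma)$. By (14), $D_0^2=\lambda c(1-c)$. From (11), (12) and (14),

$$\begin{aligned}
\mathbb E[(r-\tau)H]&=\lambda\,\mathbb E^*[-B-(A-B)\chi+\xi_r],\\
\gamma(\psi-c)^2&=B^2/\gamma+(A-B)\chi-AU-BV,\\
\sigma D&=\gamma D^2+\lambda AB/\gamma-\gamma(D-D_0)^2 .
\end{aligned}$$

Since $B^2/\gamma+AB/\gamma=B$, these combine to

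$$J=\mathbb E[\ell^2W]-\gamma\big\{\mathbb E[\ell^2(\psi-c)^2]-D^2\big\}-\gamma(D-D_0)^2. \tag{16}$$

By (9) and Pythagoras' theorem, the term in braces equals

$$\sum_{j=0}^n\big(\mathbb E[\varphi_j\,\ell\,(\psi-c)]\big)^2\ge0. \tag{17}$$

Under $\nu_c$ all three terms of (16) vanish, by (5) and $W(0)=W(0^-)=0$. So the supremum is at least $\tau$. If (15) holds, then $J\le0$ for every law, and the supremum equals $\tau$.

Conversely, suppose that $W(x)>0$ at a point $x$ that is not a node. Place a small mass $\delta$ at $x$, and restore the $2n+1$ moments by adjusting the $n+1$ masses of $\nu$ and the positions $x_1,\dots,x_n$. The Jacobian of this system is nonsingular, because a polynomial of degree at most $2n$ that vanishes at $0$ and doubly at each $x_i$ is zero. By the inverse function theorem, adjustments of size $O(\delta)$ suffice. Finally, split the mass at $0$ between $0$ and $0^-$ in the proportions $c$ and $1-c$.

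Consider (16) for this generalized law. At the displaced nodes $\ell=O(\delta)$, and $W$ is bounded, so

$$\mathbb E[\ell^2W]=\delta\,\ell(x)^2W(x)+O(\delta^2).$$

In each expectation in (17) the contributions of $0$ and $0^-$ cancel, and the rest is $O(\delta)$. So (17) is $O(\delta^2)$. Also $\mathbb E[\ell^2(\psi-c)^2]=D_0^2+O(\delta)$ with $D_0>0$, whence $D-D_0=O(\delta)$. Therefore $J=\delta\,\ell(x)^2W(x)+O(\delta^2)>0$ for small $\delta$, and the supremum exceeds $\tau$. ∎

If $r$ is constant, then $\xi_r=0$ and (15) always holds. So for an outcome that is uncorrelated with $Z,\dots,Z^n$,

$$\sup_{\mathcal P}\big|\mathbb E[Y\mid Z\ge t]-\mathbb EY\big|=\frac\sigma2\sqrt{\frac1{p_>}-\frac1{p_\ge}}. \tag{18}$$

### 3.3 Linear regression

For linear $r$, the infinitely many conditions in (15) reduce to one. Put $\bar z=\mathbb E_\nu[Z-t\mid Z>t]$ and $\kappa=p_\ge/p_>$. With $s^\pm=\max(\pm s,0)$, define

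$$a_0=\Pr(S+S'<0),\qquad a_2=\mathbb E(S+S')^-,\qquad a_1=2\,\mathbb ES^--a_2 .$$

These numbers can be computed from the partial fractions of $1/\ell$ and $1/\ell^2$. Set $\omega=0$ if $t$ is the smallest node. Otherwise set

$$b=\frac{(a_0-a_1\bar z)^+}{a_2+\kappa a_1},\qquad \omega=4\lambda b(\bar z+\kappa b). \tag{19}$$

The constant $\omega$ depends only on $t$ and the moments of $Z$.

**Theorem 3 (Exact threshold).** *Let $r(z)=\alpha+\beta z$. Then $\sup_{\mathcal P}\mathbb E[Y\mid Z\ge t]=\tau$ if and only if*

$$\beta\le0,\qquad\text{or}\qquad\sigma=0,\qquad\text{or}\qquad\sigma^2\ge\omega\beta^2 .$$

*In all cases,*

$$\tau\le\sup_{\mathcal P}\mathbb E[Y\mid Z\ge t]\le\max(m_>,m_\ge)+\tfrac12\sigma\sqrt\Delta. \tag{20}$$

*Proof.* For $\sigma=0$ we have $\tau=\max(m_>,m_\ge)$, and Proposition 1 applies. The upper bound in (20) follows by applying Proposition 1 to $r(Z)$ and (18) to $\varepsilon$.

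Now let $\sigma>0$. Here $\xi_r=\beta\xi_1$, and $\xi_1\ge0$ because it is the value of a density. So (15) holds if $\beta\le0$, and we may assume $\beta>0$. By (14), $A-B=(\tau-m_>)+\beta\bar z$. Hence

$$A=\beta\bar z+\kappa B,\qquad \sigma^2=4\lambda B(\beta\bar z+\kappa B). \tag{21}$$

*Step 1: an integral form of the criterion.* Let $f$ and $F$ be the density and distribution function of $S$, and let $h_x$ be the density of $T_x$. Conditioning on $T_x=-u$ in Lemma 4, and using $\xi_1(x)=\int f(u)h_x(-u)\,du$, we obtain

$$-W(x)=\int_{\mathbb R}w(u)h_x(-u)\,du,\qquad
w(u)=\begin{cases}2A(1-F(u))-\beta f(u),&u>0,\\ 2BF(u)-\beta f(u),&u<0.\end{cases}$$

One summand of $S$ is exponential with rate $x_+$, so (6) gives $f\le x_+(1-F)$. Since $A\ge\beta\bar z\ge\beta x_+$, we have $w\ge0$ on $(0,\infty)$.

If there is no negative node, then $w=0$ on $(-\infty,0)$, so (15) holds, in agreement with $\omega=0$. Assume from now on that there is a negative node. Then $F>0$ everywhere.

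*Step 2: two monotonicity properties.* The density $f$ is a convolution of log-concave densities, so $f$ and $F$ are log-concave [14]. Thus $f/F$ is nonincreasing. Consequently, either $w\ge0$ everywhere, or there is a $u_0\le0$ with $w\le0$ to its left and $w\ge0$ to its right.

Next, (6) gives

$$\frac{h_x(s)}{F(s)}=x\Big[1-\mathbb E\,\frac{F(s-\eta/x)}{F(s)}\Big]. \tag{22}$$

By log-concavity, $F(s-v)/F(s)$ is nondecreasing in $s$ for $v>0$ and nonincreasing for $v<0$. For either sign of $x$, it follows that $g_x(u)=h_x(-u)/F(-u)$ is nonnegative and nondecreasing in $u$.

*Step 3: reduction to one inequality.* We claim that (15) is equivalent to

$$I:=\int_{\mathbb R}w(u)F(-u)\,du\ge0 .$$

Both conditions hold if $w\ge0$. Otherwise, Step 2 gives $w(u)(g_x(u)-g_x(u_0))\ge0$. Hence $-W(x)\ge g_x(u_0)I$, and $I\ge0$ implies (15). For the converse, let $x\downarrow0$. By (22), $h_x/x\to F$ pointwise and boundedly. As $w$ is integrable, $-W(x)/x\to I$. This proves the claim.

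*Step 4: evaluation.* We have $\int f(u)F(-u)\,du=a_0$, and

$$2\int_{-\infty}^0F(u)F(-u)\,du=\int_{\mathbb R}\Pr(S\le u\le-S')\,du=a_2,$$

$$2\int_0^\infty(1-F(u))F(-u)\,du=2\,\mathbb ES^--a_2=a_1 .$$

In particular, $a_1,a_2>0$. By (21),

$$I=Aa_1+Ba_2-\beta a_0=B(a_2+\kappa a_1)-\beta(a_0-a_1\bar z).$$

Since $B>0$, we have $I\ge0$ exactly when $B\ge\beta b$. The expression for $\sigma^2$ in (21) increases with $B$, so this is equivalent to $\sigma^2\ge\omega\beta^2$. Theorem 2 completes the proof. ∎

## 4 Vector outcomes and optimization with side information

Section 4.1 describes the set of attainable conditional means for arbitrary $d$. Section 4.2 works out three cases.

### 4.1 The ellipsoid of conditional means

Let $\mathcal M$ be the closure of $\{\mathbb E_{\mathbb P}[Y\mid Z\ge t]:\mathbb P\in\mathcal P\}$. It is convex, because mixing two laws moves the conditional mean along the segment between their conditional means. With $m_>$ and $m_\ge$ now vectors, put

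$$m=\tfrac12(m_>+m_\ge),\qquad M=(m_>-m_\ge)(m_>-m_\ge)^\top+\Delta\Gamma,$$

$$\mathcal E=\{m+\tfrac12M^{1/2}v:\|v\|\le1\}.$$

By Lemma 1, the support function of $\mathcal M$ at $v$ is the scalar supremum (4) for the data $v^\top r$ and $\sigma^2=v^\top\Gamma v$. The support function of $\mathcal E$ at $v$ is the corresponding value of $\tau$.

**Corollary 1.** *If $r(z)=\alpha+\beta z$ with $\alpha,\beta\in\mathbb R^d$, then*

$$\mathcal E\subseteq\mathcal M\subseteq m+\sqrt2\,(\mathcal E-m).$$

*Moreover, $\mathcal M=\mathcal E$ if and only if $\Gamma=0$ or $\Gamma\succeq\omega\beta\beta^\top$.*

*Proof.* The inclusions follow from (20) and $|s|+|s'|\le\sqrt{2(s^2+s'^2)}$. By Theorem 3 applied to $\pm v$, equality holds exactly when $v^\top\Gamma v\ge\omega(v^\top\beta)^2$ for all $v$ with $v^\top\Gamma v>0$. If $\Gamma\ne0$, such $v$ are dense. ∎

With enough moments, the regression need not be linear.

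**Theorem 4 (Exactness with many moments).** *Let the $q_j$ be the moments of a law $\mathbb Q_\infty$ that is determined by its moments. Suppose that $t$ is an interior point of its support and is not an atom. Fix a vector polynomial $r$ and a matrix $\Gamma\succ0$. Then, for all sufficiently large $n$ satisfying (A2), assumption (A3) holds and $\mathcal M=\mathcal E$. Along these $n$,*

$$\lambda^{-1}M\longrightarrow\Gamma/\mathbb Q_\infty(Z\ge t)^2 .$$

*Proof.* By the method of moments, the canonical laws converge weakly to $\mathbb Q_\infty$, and every polynomial is uniformly integrable along them. Hence $\lambda\to0$, both $p_>$ and $p_\ge$ tend to $\mathbb Q_\infty(Z\ge0)>0$, and $m_>,m_\ge$ converge. The limit of $M/\lambda$ follows from $\Delta=\lambda/(p_>p_\ge)$ and $m_>-m_\ge=\lambda(m_>-r(0))/p_\ge$.

Since $0$ is interior to the support, for large $n$ there are at least $\deg r$ nodes in each of $(0,1)$ and $(-1,0)$. Let $1\le j\le\deg r$, and apply (8) with $j$ nodes from $(0,1)$. Each probability in (8) is then at most $\chi$, and half of the terms have each sign. So $|\xi_j|\le2^{j-1}\chi$. Using nodes from $(-1,0)$ and complementary probabilities gives $|\xi_j|\le2^{j-1}(1-\chi)$ in the same way.

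Lemma 4 implies $\chi\le2\psi$ and $1-\chi\le2(1-\psi)$. Therefore

$$\min(\chi,1-\chi)\le4\psi(1-\psi)=2(U+V),$$

and $|\xi_j|\le2^j(U+V)$. For a unit vector $v$, condition (15) for the outcome $v^\top Y$ thus holds as soon as

$$\min(A,B)\ge\sum_{j\ge1}2^j\|r_j\| .$$

By (14), $AB=v^\top\Gamma v/(4\lambda)\to\infty$ while $A-B$ stays bounded, both uniformly in $v$. So for large $n$, Theorem 2 shows that the two support functions agree. ∎

Whenever $\mathcal M=\mathcal E$, a cost $s^\top Y+s_0$ has worst-case conditional expectation $s^\top m+s_0+\frac12\|M^{1/2}s\|$. If $s$ and $s_0$ are affine in a decision vector, the contextual DRO objective of [16] is therefore described by one second-order cone, whose size does not depend on $n$.

### 4.2 Some examples

**Mean and covariance.** Let $n=1$ and $t<\mu_Z$. The nodes are $t$ and $\mu_Z+\sigma_Z^2/(\mu_Z-t)$, so $\omega=0$ and $\mathcal M=\mathcal E$. Substituting $p_\ge=1$ and $\Delta=\sigma_Z^2/(\mu_Z-t)^2$ gives

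$$m=\mu_Y+\frac{\operatorname{Cov}(Y,Z)}{2(\mu_Z-t)},\qquad M=\frac{\sigma_Z^2}{(\mu_Z-t)^2}\operatorname{Cov}(Y).$$

Since $Z$ may be any linear function of the data, this covers halfspace events in every dimension. For a scalar outcome with correlation $\varrho$, the sharp bounds are

$$-\frac{(1-\varrho)\sigma_Y\sigma_Z}{2(\mu_Z-t)}\le\mathbb E[Y\mid Z\ge t]-\mu_Y\le\frac{(1+\varrho)\sigma_Y\sigma_Z}{2(\mu_Z-t)} .$$

The case $Y=Z$ is the Mallows–Richter bound. The length of the interval does not depend on $\varrho$. This is an exact counterpart, for means, of the finding in the newsvendor experiment of [16] that the event matters more than the correlation.

**Four moments of a normal covariate.** Take the data of a standard bivariate normal law with correlation $\varrho$, and let $n=2$ and $t=0$. The nodes are $0$ and $\pm\sqrt3$. We have $\lambda=2/3$, $p_>=1/6$, $\kappa=5$ and $\bar z=\sqrt3$, and

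$$\tau=\frac{3\sqrt3\,\varrho+\sqrt{30-18\varrho^2}}5 .$$

The variable $S$ has a Laplace law with scale $1/\sqrt3$. Hence $a_0=1/2$, $a_1=1/(4\sqrt3)$ and $a_2=3/(4\sqrt3)$, which gives $b=\sqrt3/8$ and $\omega=13/8$. Since $\beta=\varrho$ and $\sigma^2=1-\varrho^2$, the supremum equals $\tau$ for $\varrho\le\sqrt{8/21}$ and for $\varrho=1$. It is strictly larger for every $\varrho$ in between.

**An uncorrelated normal covariate.** Keep $t=0$, take $\varrho=0$, and let $n$ be even. Summing the squares of the orthonormal Hermite polynomials at $0$ gives $1/\lambda=(n+1)\binom n{n/2}2^{-n}$. By symmetry, $p_>=(1-\lambda)/2$. So (18) yields

$$\sup_{\mathcal P}\mathbb E[Y\mid Z\ge0]=\sqrt{\frac\lambda{1-\lambda^2}}\sim\Big(\frac\pi{2n}\Big)^{1/4}.$$

The ambiguity about the conditional mean decays like $n^{-1/4}$, whereas the ambiguity about the probability of the event decays like $n^{-1/2}$.

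## 5 Conclusions and outlook

The law that is extremal for a tail probability remains extremal for conditional means well beyond two moments, once its atom at the threshold may be split. This is always so when $Y=Z$, when the regression is constant, and when $n=1$. For linear regression it fails precisely when $\beta>0$ and $0<\sigma^2<\omega\beta^2$.

In that last regime we have only the bracket (20), and the exact value remains open. We have also left the support of $Z$ and the higher moments of $Y$ unrestricted. Our upper bounds stay valid if such information is added, but need not stay sharp. Finally, it would be useful to have a sharp version of Theorem 1 for events with several boundary points, starting with intervals.

## Appendix A Proofs

*Proof of Lemma 1.* Let $u$ be the projection of $H$ onto the polynomials of degree at most $n$. For $s\in\mathbb R^d$, the Cauchy–Schwarz inequality gives

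$$s^\top\mathbb E[\varepsilon H]=\mathbb E[s^\top\varepsilon\,(H-u)]\le D\,\|\Gamma^{1/2}s\|.$$

The right side is the support function of the stated ellipsoid, which proves one inclusion.

Conversely, let $G$ be a standard normal vector independent of $Z$. If $D=0$, take $\varepsilon=\Gamma^{1/2}G$. If $D>0$ and $\|v\|\le1$, take

$$\varepsilon=\Gamma^{1/2}\Big[v\,\frac{H(Z)-u(Z)}D+(\mathrm{Id}-vv^\top)^{1/2}G\Big].$$

This residual satisfies the constraints, and $\mathbb E[\varepsilon H]=D\,\Gamma^{1/2}v$. ∎

*Proof of Lemma 2.* Averaging the canonical laws for $2n+1$ different thresholds satisfying (A2) gives a finitely supported $\mathbb Q_0\in\mathcal Q$ with at least $2n+1$ atoms. In the given generalized law, move the mass at $0^-$ to $-\delta^2$. Mix the result with $\mathbb Q_0$, using weights $1-\delta$ and $\delta$.

The moments of the mixture are wrong by $O(\delta^2)$. Since Vandermonde matrices are invertible, they can be corrected by changing the masses at $2n+1$ atoms of $\mathbb Q_0$ by $O(\delta^2)$. For small $\delta$ these masses stay positive, so we obtain a law in $\mathcal Q$.

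Its atoms in $[0,\infty)$ lie in a fixed finite set, and as $\delta\downarrow0$ their masses converge to those of the generalized law. Hence $\mathbb E[gH]$ converges for every $g$, and so does $D$ by (3). ∎

*Proof of Proposition 1.* First let $g(z)=1-e^{-az}$. Write $g_>=\mathbb E_\nu[g\mid Z>0]$ and $\theta=\mathbb E^*\chi$. By (10),

$$\mathbb E[g\mid Z\ge0]=\frac{p_>g_>+\lambda\,\mathbb E^*[\chi-\chi_a]}{p_>+\lambda\theta}.$$

One summand of $T_x+S'$ is exponential with rate $x_+$. Conditioning on the other summands gives $e^{-ax_+}\chi\le\chi_a\le\chi$. Thus

$$0\le\mathbb E^*[\chi-\chi_a]\le\theta g(x_+)\le\theta g_> .$$

The ratio therefore lies between $p_>g_>/p_\ge=\mathbb E_\nu[g\mid Z\ge0]$ and $g_>$.

Dividing by $a$ and letting $a\downarrow0$ gives the case $g(z)=z$ by monotone convergence. The general case follows by linearity and Tonelli's theorem. The two bounds are attained by $\nu_1$ and $\nu_0$, so they are sharp by Lemma 2. ∎
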